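# ESCAPE RATES OF FINITE-DIMENSIONAL PROJECTIONS FOR AN EXPANSIVE GRADIENT SYSTEM WITH A QUASICONVEX POTENTIAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the growth of an unbounded solution to
$$\dot u(t)=\nabla\phi(u(t))+f(t),\quad t\in[0,+\infty),$$
in a real Hilbert space can be detected by finitely many linear functionals. Here $\phi$ is a $C^1$ quasiconvex function and $f$ is integrable. For each unbounded solution we find an orthogonal projection $P$ of rank at most three and $c>0$ such that $\|Pu(t)\|\ge c\|u(t)\|^{1/2}(\log\|u(t)\|)^{-10}$ for large $t$. We then construct a solution in $l^2$, with $f=0$ and $\nabla\phi$ Lipschitz continuous, that limits any improvement. For this solution, no projection of rank at most two satisfies such an estimate with any power of the logarithm, and no projection of finite rank satisfies it without the logarithm. The estimate also holds for the explicit discretization. So does the example, with summable forcing and step sizes bounded above and away from zero.

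*2020 Mathematics Subject Classification.* 34G20, 47J35, 39A30, 46C05.

*Key words and phrases.* Expansive gradient system; quasiconvex function; rate of escape; weak topology; plank theorem.

## 1. Introduction

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and $|\cdot|$ is the Euclidean norm. A function $\phi:H\to\mathbb R$ is *quasiconvex* when its sublevel sets are convex. If it is also differentiable, then
$$\phi(y)\le\phi(x)\quad\Longrightarrow\quad\langle\nabla\phi(x),x-y\rangle\ge0.\tag{1.1}$$
Goudou and Munier [8] used (1.1) to study gradient descent for such functions. Evolution systems of expansive type, in which the sign of the operator is reversed, were studied by Djafari Rouhani [4]. Djafari Rouhani and Rahimi Piranfar [5] brought these subjects together in the system
$$\dot u(t)=\nabla\phi(u(t))+f(t),\quad t\in[0,+\infty),\tag{1.2}$$
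with $\phi$ quasiconvex, $\nabla\phi$ Lipschitz continuous and $f\in W^{1,1}((0,+\infty);H)$. By [5, Theorem 2.4], bounded solutions have a weak limit, and unbounded solutions satisfy $\|u(t)\|\to+\infty$.

The two halves of this alternative use different topologies. Divergence in norm does not prevent a curve from returning to every weak neighborhood of a point. Indeed, Kadets [10] deduced from Ball's complex plank theorem [2] that, in infinite dimension, a sequence with prescribed norms $a_n>0$ can have $0$ as a weak cluster point exactly when $\sum a_n^{-2}=+\infty$. For points at unit spacing along a trajectory, the inequality of [8] used in [5] gives only $a_n\ge c\sqrt n$. This just fails to exclude weak cluster points.

In this article we determine, up to a logarithmic factor, how fast an unbounded solution must escape in finite-dimensional projections. Put
$$\omega_\beta(r)=r^{1/2}(\log r)^{-\beta},\qquad \beta_1=\beta_2=+\infty,\qquad \beta_k=\frac12+\frac1{k-2}\quad(k\ge3).$$
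In Section 2 we prove that every unbounded solution satisfies $\|Pu(t)\|\ge c\,\omega_{10}(\|u(t)\|)$ for large $t$, where $P$ is an orthogonal projection of rank at most three that depends on the solution (Theorem 2.5). In particular, the solution has no weak cluster point as $t\to+\infty$.

We then construct one unbounded solution in $l^2$ with the following property (Theorem 2.9). For every $k$, every orthogonal projection $P$ of rank $k$ and every $\beta\in(1/2,\beta_k)$, the curve $Pu(t)/\omega_\beta(\|u(t)\|)$ clusters at every point of the range of $P$. Thus the exponent $1/2$ is optimal, and three is the least rank that always attains it up to a power of the logarithm. For convex $\phi$, under the hypotheses of [5], rank two attains the exponent $1$ up to a logarithmic factor (Theorem 2.11). Section 3 treats the explicit discretization.

The curves that arise are close relatives of the steepest descent and self-contracted curves of [11, 3], whose length estimates depend on the dimension. Our projection comes from a random correction procedure in the spirit of Moser and Tardos [12]. We analyze it with superharmonic functions; compare the use of the maximum principle in [13]. The role of rank three, and the term $1/(k-2)$, parallel the Dvoretzky–Erdős test for the escape of Brownian motion [7]. The example follows a chain of quarter circles, as in Hundal's construction [9]. The idea of building a convex function around a prescribed path goes back to Baillon [1]; see also [6].

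Ball's theorem, which we need only in the convex case, reads as follows. The countable version follows from the finite one by weak compactness.

**Lemma 1.1** ([2]). *Let $z_n$ be unit vectors in a complex Hilbert space, and let $t_n\ge0$ satisfy $\sum t_n^2\le1$. Then there is $v$ with $\|v\|\le1$ and $|\langle z_n,v\rangle|\ge t_n$ for all $n$.*

## 2. Continuous case

Let $\phi$ be $C^1$ and quasiconvex, and let $f\in L^1((0,+\infty);H)$. A solution is a locally absolutely continuous function on $[0,+\infty)$ that satisfies (1.2) almost everywhere.

We call a Lipschitz map $x:[0,+\infty)\to H$ an *escape curve* if, for almost every $t$,
$$\|\dot x(t)\|=1,\qquad\langle\dot x(t),x(t)\rangle\ge1,\qquad\langle\dot x(t),x(s)\rangle\le2\langle\dot x(t),x(t)\rangle\quad\forall s\le t.\tag{2.1}$$
Then $\|x(t)\|^2-2t$ is nondecreasing. For an interval $J=[s,t]$ we write $x(J)=x(t)-x(s)$.

**Proposition 2.1.** *Let $u$ be an unbounded solution to (1.2). There are an escape curve $x$, a number $\rho>0$ and a function $\sigma(t)\to+\infty$ such that $u(t)-\rho x(\sigma(t))$ stays bounded as $t\to+\infty$.*

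*Proof.* Put $g=\nabla\phi(u)$ and $\mu(s)=\int_s^\infty\|f\|$. Let $s\le t$, and let $m$ minimize $\phi\circ u$ on $[s,t]$. As in [5, Proposition 2.1], (1.1) gives $\frac d{d\tau}\|u(\tau)-u(m)\|\ge-\|f(\tau)\|$ almost everywhere on $[s,m]$. Hence
$$\|u(\tau)-u(m)\|\le\mu(s),\quad s\le\tau\le m.\tag{2.2}$$
Since $\langle g(t),u(t)-u(m)\rangle\ge0$, it follows that
$$\langle g(t),u(t)-u(s)\rangle\ge-\mu(s)\|g(t)\|.\tag{2.3}$$

Suppose that $\liminf_{t\to+\infty}\phi(u(t))=\inf\phi$. If $\phi(u(t))=\inf\phi$ at arbitrarily large times, take $s=0$. Otherwise take $s$ such that $\phi(u)>\inf\phi$ on $[s,+\infty)$. In both cases there are arbitrarily large $m$ that minimize $\phi\circ u$ on $[s,m]$. Then (2.2) makes $u$ bounded, a contradiction.

We may therefore choose $y$ with $\phi(y)<\liminf\phi(u(t))$. Next choose $\rho>0$ and $T$ such that $\mu(T)\le\rho/2$ and $\phi\le\phi(u(t))$ on $\overline{\mathbb B}(y,2\rho)$ for all $t\ge T$. By (1.1), $\langle g,u-y\rangle\ge2\rho\|g\|$ on $[T,+\infty)$. Define
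$$w(t)=\frac1\rho\Big(u(t)-y+\int_t^\infty f\Big).$$
Then $\dot w=g/\rho$. For $T\le s\le t$, the last inequality and (2.3) give
$$\langle\dot w(t),w(t)\rangle\ge\|\dot w(t)\|,\qquad\langle\dot w(t),w(s)-w(t)\rangle\le\|\dot w(t)\|.\tag{2.4}$$
The curve $w$ is unbounded, so $\sigma(t)=\int_T^t\|\dot w\|\to+\infty$. By (2.4), its arclength parametrization $x$, defined by $w=x\circ\sigma$, satisfies (2.1). □

**Proposition 2.2.** *Let $x$ be an escape curve with $\|x(T)\|\le R$. If $J_1,\dots,J_N$ are nonoverlapping subintervals of $[0,T]$, then*
$$\sum_{a=1}^N\langle x(J_a),v\rangle^2\le16R^2(1+\log N)\|v\|^2\quad\forall v\in H.$$

*Proof.* For almost every $t\ge s$, (2.1) implies
$$|\langle\dot x(t),x(s)\rangle|\le4\langle\dot x(t),x(t)\rangle-\langle\dot x(t),x(s)\rangle.$$
Integrating, we get $\int_s^T|\langle\dot x(t),x(s)\rangle|\,dt\le3R^2$. Number the intervals from left to right and take for $s$ the two endpoints of $J_a$. This gives
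$$\sum_{b>a}|\langle x(J_b),x(J_a)\rangle|\le6R^2.$$
Also $\|x(J_a)\|^2\le4R^2$. Hence any signed sum of $p$ of the increments has squared norm at most $16pR^2$. The $p$-th largest of the numbers $|\langle x(J_a),v\rangle|$ is therefore at most $4R\|v\|/\sqrt p$. Squaring and summing proves the claim. □

The next lemma keeps given finite sets away from the kernel of a map of rank at most three. Unlike Lemma 1.1, it also controls the size of the map in every direction.

**Lemma 2.3.** *For $1\le i\le N$, let $a_i\in H$, let $K_i$ be a positive integer, and let $S_i\subset H$ have $M_i$ elements, $1\le M_i<+\infty$. Assume that $\langle z,a_i\rangle\ge1$ for $z\in S_i$, and put $[z]^2=\sum_iK_i\langle z,a_i\rangle^2$. Then there is a random bounded linear map $V:H\to\mathbb R^3$ such that*

(i) $\mathbb E\|V\|^2\le3\sum_iK_i\|a_i\|^2$;

(ii) $\mathbb P(|Vz|>\eta[z])\le6e^{-\eta^2/6}$ *for all $z\in H$ and $\eta>0$*;

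(iii) $\mathbb P(\min_{z\in S_i}|Vz|<1)\le2\exp(-c_0K_iM_i^{-2/3})$ *for all $i$, where $c_0>0$ is an absolute constant.*

*Proof.* Let $\xi_0,\xi_1,\dots$ be independent standard Gaussian vectors in $\mathbb R^3$, and let $V_0=0$. Call $i$ *eligible* at step $n$ if it has been chosen fewer than $K_i$ times and $|V_nz|<1$ for some $z\in S_i$. If an eligible index exists, choose the least one, say $i$, and put
$$V_{n+1}=V_n+\langle\cdot,a_i\rangle\xi_n.$$
Otherwise put $V_{n+1}=V_n$. After $\sum K_i$ steps no index is eligible. Let $V$ be the map then reached.

The increments are martingale differences, so their expected squared Hilbert–Schmidt norms add. This gives (i).

Each coordinate $X$ of $Vz$ is a sum of conditionally centered Gaussian increments whose conditional variances total at most $[z]^2$. Hence $\mathbb Ee^{\theta X}\le e^{\theta^2[z]^2/2}$ for all real $\theta$. Thus $\mathbb P(|X|>\eta[z]/\sqrt3)\le2e^{-\eta^2/6}$, which gives (ii).

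For (iii), define
$$G_t(\zeta)=\int_t^\infty(2\pi\tau)^{-3/2}e^{-|\zeta|^2/(2\tau)}\,d\tau,\quad \zeta\in\mathbb R^3,\ t>0.$$
This function decreases in $t$ and satisfies
$$0\le G_t\le t^{-1/2},\qquad\mathbb EG_t(\zeta+b\xi_0)=G_{t+b^2}(\zeta)\quad(b\in\mathbb R).$$
Let $\kappa=\min_{|\zeta|\le1}(G_1-G_2)(\zeta)>0$. Fix $i$, an integer $s\ge1$ and a bounded stopping time $n_0$. For $n\ge n_0$, let $\nu_n$ count the choices of $i$ at steps $n_0,\dots,n-1$, and put
$$Y_n=\sum_{z\in S_i}G_{1+(s-\nu_n)_+}(V_nz).$$
There are three kinds of steps.

- If $i$ is not chosen, the subscript is unchanged, so $Y_n$ does not increase in conditional expectation.
- If $i$ is chosen and $\nu_n<s$, the subscript drops by one, but each $V_nz$ receives an increment $b\xi_n$ with $b\ge1$. Again $Y_n$ does not increase in conditional expectation.
- If $i$ is chosen and $\nu_n\ge s$, the subscript stays equal to one and some $z\in S_i$ has $|V_nz|<1$. The conditional expectation drops by at least $\kappa$.

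Therefore $Y_n+\kappa(\nu_n-s)_+$ is a nonnegative supermartingale, with initial value at most $M_is^{-1/2}$. Given the history up to $n_0$, the probability that $i$ is chosen at least $2s$ more times is thus at most $M_i/(\kappa s^{3/2})$. For $s=\lceil(2M_i/\kappa)^{2/3}\rceil$ this is at most $1/2$.

Restarting after every $2s$ choices of $i$, we see that $i$ is chosen $K_i$ times with probability at most $2^{-\lfloor K_i/(2s)\rfloor}$. The event in (iii) requires $K_i$ choices, because $i$ is not eligible at the end. □

**Proposition 2.4.** *For every escape curve $x$ there is a bounded linear map $V:H\to\mathbb R^3$ such that $|Vx(t)|\ge\omega_{10}(\|x(t)\|)$ for all large $t$.*

*Proof.* In this proof $c$ and $C$ denote absolute positive constants. Starting from a large $t_1$, define
$$r_i=\|x(t_i)\|,\quad t_{i+1}=t_i+\frac{r_i}2,\quad I_i=[t_i,t_{i+1}],\quad y_i=\frac{x(t_i)}{r_i},\quad\ell_i=\log r_i,\quad h_i=\omega_{10}(r_i).$$
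By (2.1), $r_{i+1}^2\ge r_i^2+r_i$. Since $x$ has unit speed, we obtain
$$r_i+\tfrac13\le r_{i+1}\le\tfrac32r_i,\qquad\langle x(t),y_i\rangle\ge r_i/2\quad(t\in I_i).\tag{2.5}$$

We first choose a seminorm that will control $V$. Let $\mathcal D_i$ consist of $I_i$ and the intervals obtained from it by repeated bisection, down to the first generation of length at most one. There are at most $C\ell_i$ generations, each with at most $r_i$ members. Put
$$Q_i(v)=r_i^{-2}\sum_{J\in\mathcal D_i}\langle x(J),v\rangle^2.$$
At most $C2^j$ indices satisfy $2^j\le r_i<2^{j+1}$. Apply Proposition 2.2 to their intervals, one generation at a time, with $R=3\cdot2^j$. The sum of $Q_i(v)$ over these indices is then at most $Cj^2\|v\|^2$. Hence, if $r_1$ is large,
$$\sum_i\ell_i^{-4}Q_i(v)\le\tfrac12\|v\|^2.$$
The nonnegative matrix $(\ell_i^{-4}Q_i(y_j))_{i,j}$ therefore has norm at most $1/2$ on $l^1$. By (2.5), $\sum(r_i\ell_i^2)^{-1}<+\infty$. The Neumann series gives a positive sequence $b\in l^1$ with
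$$b_i=\frac1{r_i\ell_i^2}+\ell_i^{-4}\sum_jQ_i(y_j)b_j.$$
Define $|z|_b^2=\sum_jb_j\langle z,y_j\rangle^2$ and $K_i=\lfloor r_i^2b_i/h_i^2\rfloor$. Then
$$\sum_{J\in\mathcal D_i}|x(J)|_b^2\le r_i^2\ell_i^4b_i,\qquad K_i\ge\lfloor\ell_i^{18}\rfloor.\tag{2.6}$$

Next we choose a net for this seminorm. Let $\Gamma_i$ be the set of endpoints of the members of $\mathcal D_i$. Select $t_i$. Then run through $\Gamma_i$ in increasing order, and select $s$ whenever $|x(s)-x(s')|_b>h_i/\ell_i$, where $s'$ is the point selected last. For $s\in\Gamma_i$, let $s^*$ be the last selected point not exceeding $s$. Then
$$|x(s)-x(s^*)|_b\le h_i/\ell_i.\tag{2.7}$$
Let $M_i$ be the number of selected points. The interval between two consecutive selected points is a union of at most $C\ell_i$ nonoverlapping members of $\mathcal D_i$. By the Cauchy–Schwarz inequality and (2.6),
$$(M_i-1)h_i^2\ell_i^{-2}\le Cr_i^2\ell_i^5b_i.$$
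Thus $M_i\le C\ell_i^7K_i$, and
$$K_iM_i^{-2/3}\ge cK_i^{1/3}\ell_i^{-14/3}\ge c\,\ell_i^{4/3}.\tag{2.8}$$

Fix $N$ and apply Lemma 2.3 for $i\le N$, with
$$a_i=2h_iy_i/r_i,\qquad S_i=\{x(s)/h_i:\ s\in\Gamma_i\text{ is selected}\}.$$
Its hypothesis holds by (2.5). We have $[z]\le2|z|_b$ and $\mathbb E\|V\|^2\le12\sum b_i$. Consider the inequalities
$$|Vx(s^*)|\ge h_i,\qquad|V(x(s)-x(s^*))|\le h_i/2\qquad(s\in\Gamma_i,\ i\le N).$$
By (2.7) and (2.8), the probability that at least one of them fails is at most
$$\sum_{i\ge1}\Big(2e^{-c\ell_i^{4/3}}+6(r_i+1)e^{-\ell_i^2/96}\Big).$$
By (2.5), this is less than $1/2$ if $r_1$ is large. Markov's inequality now yields a map $V$ with $\|V\|^2\le24\sum b_i$ and $|Vx(s)|\ge h_i/2$ for $s\in\Gamma_i$, $i\le N$.

Let $N\to+\infty$ along a subsequence on which the three coordinate functionals converge weakly. The limit $V$ satisfies $|Vx(s)|\ge h_i/2$ on every $\Gamma_i$. Hence $|Vx(t)|\ge h_i/2-\|V\|$ on $I_i$. Since $h_i\to+\infty$ and $\omega_{10}(\|x(t)\|)\le2h_i$ on $I_i$, a multiple of $V$ has the required property. □

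**Theorem 2.5.** *Let $\phi$ be $C^1$ and quasiconvex, let $f\in L^1((0,+\infty);H)$, and let $u$ be an unbounded solution to (1.2). Then $\|u(t)\|\to+\infty$, and there are $c>0$ and an orthogonal projection $P$ of rank at most three such that, for all large $t$,*
$$\|Pu(t)\|\ge c\,\frac{\|u(t)\|^{1/2}}{(\log\|u(t)\|)^{10}}.$$

*Proof.* Take $x,\rho,\sigma$ from Proposition 2.1 and $V$ from Proposition 2.4. Then $\|x(\sigma(t))\|\to+\infty$, $\|u(t)\|/\|x(\sigma(t))\|\to\rho$, and
$$|Vu(t)|\ge\rho\,\omega_{10}(\|x(\sigma(t))\|)-O(1).$$
The projection $P$ onto $(\ker V)^\perp$ satisfies $|Vu|\le\|V\|\|Pu\|$. □

We turn to the example. The first of two preparatory lemmas produces a solution that follows a prescribed sequence.

**Lemma 2.6.** *Let $p_0,p_1,\dots\in H$ satisfy $\|p_j\|\to+\infty$ and, for every $j$,*
$$\langle p_{j+1}-p_j,p_j-z\rangle\ge0\quad\forall z\in\overline{\mathbb B}(0,1)\cup\{p_0,\dots,p_j\}.\tag{2.9}$$
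*Then there are a quasiconvex $\phi:H\to\mathbb R$ with bounded Lipschitz gradient, a solution $u$ to (1.2) with $f=0$, and times $t_j\uparrow+\infty$ such that $\|u(t_j)-p_j\|\to0$. Moreover, $\nabla\phi(u(\cdot))$ has finite total variation on $[0,+\infty)$.*

*Proof.* Let $C_j$ be the closed convex hull of the set in (2.9). The point of $C_j$ nearest to $p_{j+1}$ is $p_j$. Choose $0<\theta_0<\theta_1<\dots<1$ with
$$(1-\theta_j)(\|p_j\|+\|p_{j+1}\|)\le2^{-j}.$$
Put $D_j=\theta_jC_j$ and $q_j=\theta_jp_j$, and let $\Pi_j$ be the metric projection onto $D_j$. Since $\Pi_j(\theta_jp_{j+1})=q_j$, we have $\|\Pi_jq_{j+1}-q_j\|\le2^{-j}$. Also
$$D_j+\overline{\mathbb B}(0,\theta_{j+1}-\theta_j)\subset D_{j+1}.\tag{2.10}$$

For positive numbers $c_l$ to be chosen, let
$$\psi_j=\sum_{l\le j}\frac{c_l}2\operatorname{dist}(\cdot,D_l)^2,\qquad\psi=\sup_j\psi_j.$$
The function $\psi_j$ is convex, and $\nabla\psi_j=\sum_{l\le j}c_l(I-\Pi_l)$. The flow $S_j(t)$ of $-\nabla\psi_j$ is nonexpansive for $t\ge0$. It leaves $D_{j+1}$ invariant, since variation of constants expresses $S_j(t)z$ as an average of $z$ and points of $D_j$. On $D_{j+1}$, all $\psi_l$ with $l\ge j$ have the same values and gradients. The flows therefore define one nonexpansive semigroup $S(t)$ on the open set $\Omega=\bigcup D_j$, where $\psi$ is $C^1$.

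Choose $c_j$ and $s_j>0$ inductively so that
$$\psi_j\ge j+1\ \text{ outside }D_{j+1},\qquad\|S_j(s_j)q_{j+1}-q_j\|\le2^{1-j}.\tag{2.11}$$
The first condition holds for large $c_j$ by (2.10). For the second, note that for fixed $\tau$ and $z$,
$$S_j(\tau/c_j)z\to\Pi_jz+e^{-\tau}(z-\Pi_jz)\quad\text{as }c_j\to+\infty,$$
because the rescaled vector field tends to $\Pi_j-I$ uniformly on bounded sets. It suffices to take $\tau$ large, then $c_j$ large, and $s_j=\tau/c_j$.

For $N\ge j$ put $z_{j,N}=S(s_j+\dots+s_{N-1})q_N$. By (2.11), $\|z_{j,N+1}-z_{j,N}\|\le2^{1-N}$. Thus $z_{j,N}$ converges to a point $z_j$ with $\|z_j-q_j\|\le2^{2-j}$.

Since $\psi$ is convex and $\psi(0)=0$, we have $\frac d{dt}\frac12\|S(t)z\|^2\le-\psi(S(t)z)$. As $\psi$ does not increase along the flow, this gives $\psi(z_{j,N})\le\|z_{j+1,N}\|^2/(2s_j)$ for $N>j$. By (2.11), for fixed $j$ all the points $z_{j,N}$ lie in one set $D_l$. Therefore $z_j\in\Omega$ and $z_j=S(s_j)z_{j+1}$.

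Reversing and joining these arcs, we obtain a solution $v$ of $\dot v=\nabla\psi(v)$ on $[0,\sum s_j)$ that passes through $z_0,z_1,\dots$. The sublevel sets of $\psi$ are bounded, so $\psi(v)$ increases to $+\infty$.

It remains to make the gradient globally Lipschitz. Let $\chi$ be smooth, equal to $0$ on $(-\infty,-1]$ and to $1$ on $[1,+\infty]$, with $\chi'>0$ on $(-1,1)$. By (2.11),
$$\phi_j:=\chi(\psi-j)=\chi(\psi_j-j).$$
Its gradient is Lipschitz on bounded sets and vanishes outside $D_{j+1}$, so it is bounded and Lipschitz on $H$. The function $\nabla\phi_j(v(\cdot))$ vanishes after a compact initial interval, so it has finite variation. Choose $\eta_j\in(0,2^{-j})$ so small that these three bounds, multiplied by $\eta_j$, are at most $2^{-j}$.

Put $\phi=\sum_{j\ge0}\eta_j\phi_j$. Then $\phi=\Theta\circ\psi$, where $\Theta$ is bounded and $\Theta'>0$ on $[0,+\infty)$. Thus $\phi$ is quasiconvex, and a change of time turns $v$ into a solution $u$ of $\dot u=\nabla\phi(u)$. Its time interval is $[0,+\infty)$, because $u$ is unbounded and has bounded speed. Total variation is unaffected by the change of time. □

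Let $(e_i)_{i\ge1}$ be the standard basis of $l^2$. For $i\ge3$ and $0\le\alpha\le\pi/2$, put
$$w_i(\alpha)=\cos\alpha\,e_i+\sin\alpha\,e_{i+1},\qquad X_i(\alpha)=(\pi i+2\alpha)w_i(\alpha)+Z_i(\alpha).$$
We require the following of the perturbations $Z_i$.

(a) $Z_i$ takes values in $\operatorname{span}(e_1,\dots,e_{i-2})$ and vanishes on $\{0\}\cup[1,\pi/2]$.

(b) $Z_i$ is $(i/4)$-Lipschitz.

(c) $\langle Z_i(\cdot),z\rangle$ is $(i/4)$-Lipschitz for every point $z$ of the arcs $X_3,\dots,X_i$.

By (a), $X_i(\pi/2)=X_{i+1}(0)$.

**Lemma 2.7.** *Assume* (a)–(c). *If the parameter interval of each $X_i$ is divided into sufficiently many equal parts, then the division points of the arcs, listed in order, satisfy (2.9).*

*Proof.* Let $\delta$ be the mesh on $X_i$, let $p=X_i(\alpha)$ be a division point with $\alpha<\pi/2$, and put $r=\pi i+2\alpha$. The next step is
$$d=Aw_i(\alpha)+Bw_i'(\alpha)+\Delta,$$
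where
$$A=(r+2\delta)\cos\delta-r,\quad B=(r+2\delta)\sin\delta,\quad\Delta=Z_i(\alpha+\delta)-Z_i(\alpha).$$
For small $\delta$ we have $1.5\delta\le A\le2\delta$ and $0.9r\delta\le B\le1.1r\delta$. Since $r\ge\pi i$ and $i\ge3$,
$$\langle d,p\rangle\ge(1.5r-i/4)\delta\ge(2+1.1r+i/4)\delta\ge\|d\|.$$
This proves (2.9) for $z$ in the unit ball.

Now let $z$ be an earlier division point. Its projection onto $\operatorname{span}(e_i,e_{i+1})$ is $bw_i(\alpha')$, with $0\le b\le r$ and $0\le\alpha'\le\alpha$. We take $\alpha'=0$ if $z$ lies on an earlier arc. Then
$$\langle d,p-z\rangle=A\big(r-b\cos(\alpha-\alpha')\big)+Bb\sin(\alpha-\alpha')+\langle\Delta,p-z\rangle,$$
and the first two terms are nonnegative.

If $b\le0.85r$, the first term is at least $0.7i\delta$. By (c), the last is at least $-i\delta/2$.

Suppose that $b>0.85r$. Since $\sin1<0.85$, either $z$ lies on $X_i$, or it lies on $X_{i-1}$ with parameter greater than one. In both cases $\langle\Delta,z\rangle=\langle\Delta,Z_i(\alpha')\rangle$. By (b), the last term is at least $-(i/4)^2\delta(\alpha-\alpha')$. The second is at least $0.4r^2\delta(\alpha-\alpha')$. In each case the sum is nonnegative. □

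**Example 2.8.** We choose $Z_i$ so that, in a prescribed projection, it sweeps a fine grid by means of $n$ nested motions.

For each $n$, fix an orthogonal $n\times n$ matrix $O$ whose first column has all entries equal to $n^{-1/2}$. A *pattern* consists of integers $k\ge2$, $n\ge1$ and isometries $E_1,\dots,E_n:\mathbb R^k\to l^2$ that send the standard basis vectors to $kn$ distinct vectors $e_i$. There are countably many patterns. For each of them, the maps
$$U_m=\sum_{l=1}^nO_{ml}E_l,\quad1\le m\le n,$$
are isometries with mutually orthogonal ranges.

Fix a pattern. For large $i$ put
$$q=(\log i)^{1/((k-2)n+k+2)},\qquad a_m=a_m(i)=\Big(\frac i{\log i}\Big)^{1/2}q^{m-n}\quad(0\le m\le n).$$
Each $a_m(i)$ is eventually increasing and tends to $+\infty$.

Let $h=1/(q\log q)$, and consider the points of $h\mathbb Z^k$ in the closed unit ball. They form a connected lattice graph, and every point of the ball is within $\sqrt k\,h=o(1/q)$ of one of them. Walk around a spanning tree, starting and ending at $0$. Spend time $1/N$ on each edge and then rest for time $1/N$, where $N$ is twice the number of steps of the walk. This defines a $1$-periodic curve $\gamma$ in the unit ball, with $\gamma(0)=0$, that rests at every vertex. The integer $N$ and the Lipschitz constant $L=Nh$ satisfy
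$$N=q^{k+o(1)},\qquad L=q^{k-1+o(1)}\qquad(i\to+\infty).$$

If the index $i$ is assigned to this pattern, we set
$$Z_i(\alpha)=\sum_{m=1}^na_mU_m\gamma(N^{n+1-m}\alpha)\quad(0\le\alpha\le1),\tag{2.12}$$
and $Z_i=0$ on $[1,\pi/2]$. For large $i$, condition (a) holds. So does (b), because the Lipschitz constant of $Z_i$ is at most $i^{1/2+o(1)}$. Suppose in addition that
$$|U_m^*z|\le a_m(i)\quad\text{for }1\le m\le n\text{ and all }z\text{ on }X_3,\dots,X_i.\tag{2.13}$$
Then the Lipschitz constant in (c) is at most
$$\sum_{m=1}^na_m^2N^{n+1-m}L\le\frac i{\log i}\,q^{(k-2)n+k+1+o(1)}=o(i),$$
so (c) also holds for large $i$.

List the patterns so that each occurs infinitely often. To the successive entries assign successive finite blocks of integers, each with $\sum1/(i\log i)\ge1$. Use (2.12) inside the blocks and $Z_i=0$ elsewhere.

Each block can be started so late that (2.13) holds throughout it. Indeed, let $\operatorname{span}(e_1,\dots,e_d)$ contain the ranges of its maps $U_m$. An arc with $Z_i=0$ and $i>d$ is orthogonal to this span. Hence $|U_m^*z|$ is bounded on the arcs preceding the block, independently of where the block starts. On an arc $X_{i'}$ of the block with $i'\le i$, we have $|U_m^*z|\le a_m(i')\le a_m(i)$.

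Thus (a)–(c) hold for all $i\ge3$. Choose the divisions in Lemma 2.7 so fine that every point of every arc is within distance one of a division point of that arc. Lemma 2.6 provides a function $\phi$ and a solution $u$.

**Theorem 2.9.** *There are a quasiconvex $\phi:l^2\to\mathbb R$ with Lipschitz gradient and an unbounded solution $u$ of $\dot u=\nabla\phi(u)$ with the following property. If $P$ is an orthogonal projection of finite rank $k\ge1$ and $1/2<\beta<\beta_k$, then every point of the range of $P$ is a cluster point of*
$$\frac{(\log\|u(t)\|)^\beta}{\|u(t)\|^{1/2}}\,Pu(t)\quad\text{as }t\to+\infty.$$

*Proof.* Take $\phi$ and $u$ from Example 2.8. A projection of rank one factors through one of rank two, so we may assume $k\ge2$. Fix $\zeta$ in the range of $P$. Choose $n$ such that
$$\beta<\frac12+\frac n{(k-2)n+k+2}.$$
Then $a_0=o(\omega_\beta(\pi i))$ and $\omega_\beta(\pi i)=o(a_n)$.

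Choose $E_1$ so that $PE_1$ is an isomorphism onto the range of $P$. Since $\sum\|Pe_i\|^2=k$, we can choose $E_2,\dots,E_n$ with $\|PE_l\|$ as small as we please. Then each $PU_m$ is close to $n^{-1/2}PE_1$, and so is an isomorphism. Fix this pattern.

The series $\sum1/(i\log i)$ diverges over the indices assigned to it. Hence there is an infinite sequence of these indices along which
$$\|Pe_i\|^2+\|Pe_{i+1}\|^2=o\big(1/(i\log i)\big).$$
All limits below are taken along that sequence. On $[0,1]$ define
$$F_m(\alpha)=(\pi i+2\alpha)Pw_i(\alpha)-\omega_\beta(\pi i)\zeta+\sum_{l=m+1}^na_lPU_l\gamma(N^{n+1-l}\alpha).$$
Both the supremum norm and the Lipschitz constant of $F_n$ are $o(a_n)$.

For $m=n,n-1,\dots,0$ we find an interval $J_m\subset[0,1]$ with three properties:

- its endpoints are consecutive multiples of $N^{m-n-1}$;
- the terms with $l>m$ are constant on it;
- $\sup_{J_m}\|F_m\|=o(a_m)$.

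Start with $J_n=[0,1/N]$. Suppose that $J_m$ is known for some $m\ge1$, and let $\alpha_m$ be its left endpoint. Since $N\ge q$, the oscillation of $F_m$ on $J_m$ is at most
$$o(a_n)N^{m-n-1}=o(a_{m-1}).$$
The point $y=-a_m^{-1}(PU_m)^{-1}F_m(\alpha_m)$ lies in the unit ball for large $i$. On $J_m$, the curve $\gamma(N^{n+1-m}\alpha)$ runs through a full period. Let $J_{m-1}\subset J_m$ be a rest interval on which its value is within $o(1/q)$ of $y$. On this interval,
$$\|F_{m-1}\|\le o(a_{m-1})+a_m\,o(1/q)=o(a_{m-1}).$$
This completes the induction.

For $\alpha\in J_0$ we have
$$PX_i(\alpha)=\omega_\beta(\pi i)\zeta+o(a_0),\qquad\|X_i(\alpha)\|=\pi i+O(\sqrt i).$$
For large $i$, the solution passes within distance two of $X_i(\alpha)$, at a time that tends to $+\infty$ with $i$. At these times $Pu/\omega_\beta(\|u\|)\to\zeta$. □

**Remark 2.10.** The solution in Theorem 2.9 satisfies all the hypotheses of [5]. Taking $\zeta=0$ gives
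$$\liminf_{t\to+\infty}\frac{\|Pu(t)\|}{\omega_\beta(\|u(t)\|)}=0$$
for every $P$ of rank $k$ and every $\beta<\beta_k$. So Theorem 2.5 fails for rank two with any power of the logarithm. For rank three, the power $10$ cannot be replaced by a number below $3/2$. For no finite rank can it be replaced by $1/2$. The case $k=1$ shows that $\langle u(t),v\rangle$ is unbounded above and below for every $v\ne0$.

The loss of a square root does not occur for convex functions.

**Theorem 2.11.** *Let $\phi$ be convex with Lipschitz gradient, let $f\in W^{1,1}((0,+\infty);H)$, and let $u$ be an unbounded solution to (1.2). Then there are $c>0$ and an orthogonal projection $P$ of rank at most two such that $\|Pu(t)\|\ge c\|u(t)\|(\log\|u(t)\|)^{-2}$ for large $t$.*

*Proof.* Keep the notation from the proof of Proposition 2.1. We may assume that $e(t)=\phi(u(t))-\phi(y)$ has a positive lower bound on $[T,+\infty)$. By convexity and (2.4),
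$$e\le\langle g,u-y\rangle\le2\rho^2\langle\dot w,w\rangle,$$
so $\int_T^te\le\rho^2\|w(t)\|^2$. Also $\|g\|^2\le2\dot e+\|f\|^2$. Since $f\in L^2$ and $\phi$ grows at most quadratically,
$$\int_T^t\|g\|^2/e\le C\log(2+\|w(t)\|).$$
By the Cauchy–Schwarz inequality, the part of $w$ on which $2^j\le\|w\|\le2^{j+1}$ has length at most $C2^j\sqrt j$. It is therefore covered by $Cj^{5/2}$ balls of radius $2^jj^{-2}$ with centers on it.

Give the centers at level $j$ the weight $2j^{-2}$. For large $j_0$, the squares of the weights with $j\ge j_0$ sum to at most one. By Lemma 1.1 there is $v$ in the complexification of $H$, with $\|v\|\le1$, such that $|\langle z,v\rangle|\ge2^{j+1}j^{-2}$ at all these centers. Then $|\langle w,v\rangle|\ge2^jj^{-2}$ on the corresponding part of $w$. Project onto the span of the real and imaginary parts of $v$. □

## 3. Discrete case

We now consider the scheme of [5, Section 3],
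$$u_{n+1}-u_n=\lambda_n\nabla\phi(u_n)+f_n,\tag{3.1}$$
where $\phi$ is $C^1$ and quasiconvex, $\lambda_n>0$ and $\sum\|f_n\|<+\infty$. The counterpart of Proposition 2.1 needs no further restriction on the step sizes.

**Proposition 3.1.** *Let $(u_n)$ be an unbounded solution to (3.1). There are an escape curve $x$, a number $\rho>0$ and numbers $\sigma_n\to+\infty$ such that $u_n-\rho x(\sigma_n)$ is bounded.*

*Proof.* Put $g_n=\lambda_n\nabla\phi(u_n)$ and $\mu_l=\sum_{j\ge l}\|f_j\|$. If $\phi(z)\le\phi(u_j)$, then (1.1) gives
$$\|u_j-z\|\le\|u_j+g_j-z\|\le\|u_{j+1}-z\|+\|f_j\|.$$
Let $m$ minimize $\phi(u_j)$ over $l\le j\le n$. Taking $z=u_m$, we obtain
$$\|u_j-u_m\|\le\mu_l\quad(l\le j\le m),\qquad\langle g_n,u_n-u_l\rangle\ge-\mu_l\|g_n\|.$$
As in Proposition 2.1, the first inequality and unboundedness imply $\liminf\phi(u_n)>\inf\phi$. Hence there are $y$, $\rho>0$ and $n_0$ such that $\mu_{n_0}\le\rho/2$ and $\langle g_n,u_n-y\rangle\ge2\rho\|g_n\|$ for $n\ge n_0$. Put
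$$w_n=\frac1\rho\Big(u_n-y+\sum_{j\ge n}f_j\Big),\qquad d_n=w_{n+1}-w_n=g_n/\rho.$$
For $n_0\le l\le n$ we get
$$\langle d_n,w_n\rangle\ge\|d_n\|,\qquad\langle d_n,w_l\rangle\le\langle d_n,w_n\rangle+\|d_n\|\le2\langle d_n,w_n\rangle.$$

Consider the polygon through $w_{n_0},w_{n_0+1},\dots$, which has infinite length. If $p\in[w_n,w_{n+1}]$, then $\langle d_n,p\rangle\ge\langle d_n,w_n\rangle$, and every earlier point of the polygon is a convex combination of $w_{n_0},\dots,w_n,p$. Its arclength parametrization therefore satisfies (2.1). □

**Theorem 3.2.** *Let $(u_n)$ be an unbounded solution to (3.1), under the assumptions stated there. Then $\|u_n\|\to+\infty$, and there are $c>0$ and an orthogonal projection $P$ of rank at most three such that $\|Pu_n\|\ge c\,\omega_{10}(\|u_n\|)$ for large $n$.*

*Proof.* Combine Propositions 3.1 and 2.4 as in the proof of Theorem 2.5. □

**Example 3.3.** Let $\phi$ and $u$ be as in Example 2.8, and take any step sizes with $0<\varepsilon\le\lambda_n\le\Lambda$. Put $\tau_n=\sum_{j<n}\lambda_j$ and $u_n=u(\tau_n)$. Then (3.1) holds with
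$$f_n=\int_{\tau_n}^{\tau_{n+1}}\big(\nabla\phi(u(t))-\nabla\phi(u_n)\big)\,dt.$$
The sum $\sum\|f_n\|$ is at most $\Lambda$ times the total variation of $\nabla\phi(u(\cdot))$, which is finite by Lemma 2.6. Since $\nabla\phi$ is bounded, $\|u(t)-u_n\|$ is uniformly bounded for $t\in[\tau_n,\tau_{n+1}]$. Hence the conclusions of Theorem 2.9 and Remark 2.10 hold for $(u_n)$, and they limit Theorem 3.2 in the same way.

**Open problem.** For rank three, the critical power of the logarithm lies between $3/2$ and $10$, and we have not determined it. We also leave open whether every unbounded solution has a projection of rank two that tends to infinity at some rate slower than those excluded by Theorem 2.9.

## 4. Conclusions

The divergence in norm established in [5] can always be detected by three linear functionals, in continuous and in discrete time. The guaranteed rate is the square root of the norm, up to a power of the logarithm. One solution in $l^2$, governed by a quasiconvex function with Lipschitz gradient, shows that no finite number of functionals improves the exponent and that two functionals cannot attain this rate. For convex functions with Lipschitz gradient and $W^{1,1}$ forcing, two functionals give an almost linear rate in continuous time.
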